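# Optimal Grids for Grid-Uniform Copulas: Exact Hellinger and Kullback–Leibler Approximation Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A grid-uniform copula has a density that is constant on the cells of a rectangular grid, and the cost of using it is governed by the number of cells. Kuschinski and Jara showed that these copulas are Hellinger dense among absolutely continuous copulas, with no bound on that number. We construct grids that are nearly optimal for every absolutely continuous copula. We then give an exact asymptotic formula for the smallest error in terms of conditional Fisher informations, with a necessary and sufficient condition for its validity. The formula determines the optimal number and location of the cells. It has a Kullback–Leibler counterpart, which yields a risk bound for a Bayesian model with unknown grid. For Student, Clayton and Gumbel copulas in dimension $d$, accuracy $\epsilon$ is reached with $O(\epsilon^{-d})$ cells, whereas equally spaced grids need at least order $\epsilon^{-2d}$.

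## 1 Introduction

The dependence among the coordinates of a continuous random vector is carried by its copula, a distribution on $[0,1]^d$ with uniform one-dimensional marginals. When no parametric family can be trusted, one can cut the cube along a grid and use copulas whose density is constant on each cell. These are called checkerboard or grid-uniform copulas. Guillotte and Perron (2012) built a Bayesian model on them for $d=2$ and equally spaced grids. Kuschinski and Jara (2021) allowed arbitrary grids and dimensions. Their Theorem 1 states that every absolutely continuous copula lies within any prescribed Hellinger distance of a grid-uniform copula. It does not say how many cells are needed or where to put them, and they leave the choice of the grid to future work.

The other results on checkerboard approximation that we know of concern weaker notions of closeness. These include convergence of Markov operators (Li et al., 1998), measures of association (Rockel, 2025), and weak convergence of conditional distributions (Schärer and Trutschnig, 2026; Ansari and Wiesel, 2026).

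The closest quantitative work lies outside copula theory. Cube-root rules for placing knots go back to Panter and Dite (1951). Exact constants are known for free-knot approximation of functions of one variable (Burchard and Hale, 1975; Barrow and Smith, 1978) and of random processes (Seleznjev, 2000). They are also known for univariate histograms (Kogure, 1987; Kanazawa, 1992), for the divergence lost in fine quantization (Poor, 1988), and for product quantizers (Misra et al., 2011). These results rest on sufficient regularity conditions and involve no marginal constraints. Common copula densities are unbounded, approach zero, and have square roots whose gradients are not square integrable.

In this paper we find the smallest squared Hellinger error over all grid-uniform copulas with $m_j$ intervals on axis $j$. It is
$$
\sum_{j=1}^d\frac{J_j+o(1)}{96\,m_j^2},\qquad J_j=\Big(\int_0^1 I_j(u)^{1/3}du\Big)^3,
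$$
where $I_j(u)$ is the Fisher information about $u$ in the conditional law of the other coordinates given $U_j=u$. The lower bound holds for every absolutely continuous copula. When the informations exist and the $J_j$ are finite, we characterize exactly the copulas for which equality holds. The cube-root form is classical. To our knowledge, the formula for copulas, the characterization and the Kullback–Leibler version are new. None of them requires the density to be bounded, positive or continuous.

Section 2 contains the approximation results, of which Theorem 2 is the main one. Section 3 applies them to a Bayesian model with unknown grid. Section 4 treats standard families and compares optimal with equally spaced grids. Section 5 closes with some remarks.

## 2 Approximation by Grid-Uniform Copulas

### 2.1 Definitions

Throughout, $d\ge2$, $C$ is a copula with density $c$, and $f=\sqrt c$. The symbol $\|\cdot\|$ denotes the $L^2$ norm on the unit cube of the relevant dimension. Intervals are open, and partitions ignore endpoints. An interval $A$ has length $|A|$ and midpoint $z_A$. We write $A\downarrow u$ when $u$ lies in the closure of $A$ and $|A|\to0$.

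A *grid* $\rho=(\rho_1,\dots,\rho_d)$ consists of finite partitions of $(0,1)$ into intervals, whose interior endpoints are its *knots*. Its *cells* are the products $A_1\times\dots\times A_d$ with $A_j\in\rho_j$. A copula is *$\rho$-uniform* if its density is constant on each cell.

Let $P_j$ average the variable $x_j$ over the intervals of $\rho_j$. Put $P=P_1\cdots P_d$ and $P_{-j}=\prod_{i\ne j}P_i$. The density $Pc$ defines a $\rho$-uniform copula $C_\rho$, because each slab $\{x_j\in A\}$, $A\in\rho_j$, keeps its mass $|A|$.

For a distribution $D$ with density $q$, let
$$
\mathcal H^2(C,D)=\tfrac12\|\sqrt c-\sqrt q\|^2,\qquad \mathcal K(C,D)=\int c\log(c/q).
$$
Recall that $2\mathcal H^2\le\mathcal K$. For $\mathbf m=(m_1,\dots,m_d)$, let $E_H(\mathbf m)$ and $E_K(\mathbf m)$ be the infima of $\mathcal H^2(C,D)$ and $\mathcal K(C,D)$ over all grid-uniform copulas $D$ with at most $m_j$ intervals on axis $j$. Limits in $\mathbf m$ are taken as $\min_jm_j\to\infty$.

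When the mesh tends to zero, the averaging operators converge strongly to the identity in $L^1$ and $L^2$, since they are contractions and converge on continuous functions. We can force the mesh to zero by *padding*, that is, by adding $\lfloor\sqrt{m_j}\rfloor$ equally spaced knots on axis $j$. A $\rho$-uniform copula remains grid-uniform on the padded grid.

Let $f_j(u)\in L^2([0,1]^{d-1})$ be the section of $f$ at $x_j=u$. As the marginals are uniform, $f_j(u)^2$ is the conditional density of the other coordinates.

**Definition 1.** The curve $f_j$ is *differentiable* at $u$ if, for some $\dot f_j(u)\in L^2$,
$$
\int_{u-h}^{u+h}\|f_j(t)-f_j(u)-(t-u)\dot f_j(u)\|^2dt=o(h^3).
$$
Put $I_j(u)=4\|\dot f_j(u)\|^2$ at such points and $I_j(u)=0$ elsewhere. Put $J_j=(\int_0^1I_j^{1/3})^3$.

This is implied by the usual differentiability in quadratic mean. At a point of differentiability,
$$
\dot f_j(u)=0\quad\text{a.e. on }\{f_j(u)=0\}.\tag{1}
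$$
Indeed, at each point of that set, $(t-u)\dot f_j(u)\le0\le f_j(t)$ for $t$ on one side of $u$. The integral in Definition 1 is therefore at least $\frac{h^3}{3}\int_{\{f_j(u)=0\}}\dot f_j(u)^2$.

### 2.2 Balanced grids

Let $\bar f_A=|A|^{-1}\int_Af_j$, and define
$$
v_j(A)=\int_A\|f_j(t)-\bar f_A\|^2dt=\min_{g\in L^2}\int_A\|f_j(t)-g\|^2dt .
$$
Then $\|f-P_jf\|^2=\sum_{A\in\rho_j}v_j(A)$.

**Lemma 1.** *Let $\xi=1-(Pf)^2/P(f^2)\in[0,1]$, with $\xi=0$ on cells of zero mass. For every $\rho$-uniform copula $D$,*
$$
2\mathcal H^2(C,D)\ge\|f-Pf\|^2\ge\max_j\|f-P_jf\|^2 .
$$
*Moreover,*
$$
2\mathcal H^2(C,C_\rho)\le\sum_j\int(1+\xi)(f-P_jf)^2 .
$$

*Proof.* The first claim holds because $P$ is the orthogonal projection onto cellwise constant functions, and its range lies in that of $P_j$.

Fix a cell, and let $a$ and $b^2$ be the averages of $f$ and $f^2$ over it. If $b>0$, then $(b-a)^2=(b^2-a^2)^2/(b+a)^2\le\xi(b^2-a^2)$. The average of $(f-b)^2$ is $b^2-a^2+(b-a)^2$, so it is at most $(1+\xi)(b^2-a^2)$. On the cell the $P_j$ are commuting orthogonal projections, so $\mathrm{Id}-P\le\sum_j(\mathrm{Id}-P_j)$. Hence $b^2-a^2$ is at most the average of $\sum_j(f-P_jf)^2$. Sum over the cells. $\square$

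A *cost* is a finite nonnegative function $w$ on subintervals of $(0,1)$ that is continuous in the endpoints, vanishes on empty intervals, and satisfies $\sum_iw(A_i)\le w(A)$ for disjoint $A_i\subset A$. Each $v_j$ is a cost.

A partition into $m$ intervals, possibly empty, is *balanced* if all have the same cost. We write this common cost as $s^3$, so that $ms^3\le w((0,1))$. Equalizing errors is a standard device in spline theory (Burchard and Hale, 1975; Meinardus et al., 1989).

Balanced partitions exist. On the simplex of lengths $(\ell_1,\dots,\ell_m)$, let $F_i$ be the closed set where the $i$th interval has maximal cost. Every point lies in some $F_i$ with $\ell_i>0$, so the Knaster–Kuratowski–Mazurkiewicz lemma gives a point in all the $F_i$. We call a grid *balanced* if each $\rho_j$ is balanced for $v_j$.

**Theorem 1.** *For every absolutely continuous copula and every $\mathbf m$, a balanced grid $\rho$ with $2m_j$ intervals on axis $j$ satisfies*
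$$
\mathcal H^2(C,C_\rho)\le4d\,E_H(\mathbf m).
$$
*Moreover, $E_H(\mathbf m)\to0$.*

*Proof.* Let $s_j^3$ be the common cost on axis $j$. Lemma 1 gives $\mathcal H^2(C,C_\rho)\le\sum_j2m_js_j^3$. A competing grid has fewer than $m_j$ knots on axis $j$, so it leaves at least $m_j$ intervals of $\rho_j$ uncut. By Lemma 1 and superadditivity, $2E_H(\mathbf m)\ge m_js_j^3$ for each $j$. This proves the inequality. Finally, $\|f-P_jf\|\to0$ along equally spaced grids, so $E_H(\mathbf m)\to0$ by Lemma 1. $\square$

The last assertion is the theorem of Kuschinski and Jara (2021).

### 2.3 The exact Hellinger error

Suppose that $f_j$ is differentiable at $u$ and $A\downarrow u$. Subtracting averages over $A$ in Definition 1 gives
$$
\int_A\|f_j(t)-\bar f_A-(t-z_A)\dot f_j(u)\|^2dt=o(|A|^3),\qquad \frac{v_j(A)}{|A|^3}\to\frac{I_j(u)}{48}.\tag{2}
$$
Such pointwise limits do not detect error concentrated on a set of small measure. The next condition controls that error.

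**Definition 2.** For a cost $w$, let $n_w(s,\delta)$ be the largest number of disjoint intervals with $|A|\le\delta s$ and $w(A)\ge s^3$. The cost is *diffuse* if
$$
\lim_{\delta\to0}\ \limsup_{s\to0}\ s\,n_w(s,\delta)=0 .
$$

Below, $A(u)$ denotes the interval containing $u$ in the partition under consideration. Along a sequence of partitions we discard the countably many knots.

**Lemma 2.** *Along a sequence of partitions, let numbers $T(A)\ge0$ satisfy $\liminf T(A(u))/|A(u)|^3\ge g(u)\ge0$ a.e. Let $\mathcal F$ be subfamilies of these partitions that cover a set $G$ up to measure $o(1)$. Then*
$$
\liminf\ (\#\mathcal F)^2\sum_{A\in\mathcal F}T(A)\ge\Big(\int_Gg^{1/3}\Big)^3 .
$$

*Proof.* By Hölder's inequality, $(\#\mathcal F)^2\sum_{\mathcal F}T(A)$ is at least the cube of
$$
\sum_{A\in\mathcal F}T(A)^{1/3}=\int_{\bigcup\mathcal F}\frac{T(A(u))^{1/3}}{|A(u)|}\,du .
$$
Apply Fatou's lemma along subsequences on which the indicator of $\bigcup\mathcal F$ tends to one a.e. on $G$. $\square$

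**Lemma 3.** *Let $w$ be a diffuse cost with $\limsup_{A\downarrow u}w(A)/|A|^3\le g(u)$ a.e. Then balanced partitions into $m$ intervals satisfy $\limsup_m ms\le\int_0^1g^{1/3}$. Their total cost is thus at most $\big((\int g^{1/3})^3+o(1)\big)/m^2$.*

*Proof.* We have $s\to0$, and we may assume $s>0$. Put $\gamma(u)=s/|A(u)|$. For any numbers $b(A)\in[0,1]$, separating the intervals with $|A|\le\delta s$ gives
$$
s\sum_Ab(A)\le s\,n_w(s,\delta)+\int_0^1\min\{\gamma(u),\delta^{-1}\}\,b(A(u))\,du.\tag{3}
$$
Also, $\limsup\gamma(u)\le g(u)^{1/3}$ a.e. This follows from the hypothesis along subsequences with $|A(u)|\to0$, and from $s\to0$ along subsequences with $|A(u)|$ bounded below. Take $b=1$ in (3), apply the reverse Fatou lemma, and let $\delta\to0$. $\square$

**Theorem 2.** *Let $C$ be an absolutely continuous copula.*

*(a) For any finite numbers $J_j'\le J_j$,*
$$
E_H(\mathbf m)\ge\sum_j\frac{J_j'-o(1)}{96\,m_j^2}.
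$$

*(b) Suppose that every $f_j$ is differentiable a.e. and every $J_j$ is finite. Then*
$$
E_H(\mathbf m)=\sum_j\frac{J_j+o(1)}{96\,m_j^2}\tag{4}
$$
*holds if and only if $v_1,\dots,v_d$ are diffuse. In that case, the copulas $C_\rho$ on balanced grids attain (4).*

*Proof.* **Lower bound.** Take any sequence of grids with at most $m_j$ intervals on axis $j$, and pad them. For $A\in\rho_j$ put
$$
\beta_{j,A}=\frac{12}{|A|^3}\,P_{-j}\int_A(t-z_A)f_j(t)\,dt,\qquad T_j(A)=\frac{|A|^3}{12}\|\beta_{j,A}\|^2 .
$$
On a cell $A_1\times\dots\times A_d$, the functions $1,x_1-z_{A_1},\dots,x_d-z_{A_d}$ are orthogonal. Projecting onto them, with residual $r$, gives
$$
f=Pf+\sum_j(x_j-z_{A_j})\beta_{j,A_j}+r,\qquad 
\|f-Pf\|^2=\sum_j\sum_{A\in\rho_j}T_j(A)+\|r\|^2.\tag{5}
$$
At a point of differentiability, Definition 1 and the Cauchy–Schwarz inequality give $12|A|^{-3}\int_A(t-z_A)f_j(t)dt\to\dot f_j(u)$ as $A\downarrow u$. The contractions $P_{-j}$ converge strongly to the identity, so $\beta_{j,A(u)}\to\dot f_j(u)$. Thus $\liminf T_j(A(u))/|A(u)|^3\ge I_j(u)/48$. At other points this inequality is trivial.

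Since $\#\rho_j\le(1+o(1))m_j$, Lemma 2 gives $\liminf m_j^2\sum_{A\in\rho_j}T_j(A)\ge J_j/48$. Now (5) and Lemma 1 prove (a).

**Sufficiency.** Let the costs be diffuse and take balanced grids. By (2) and Lemma 3,
$$
\|f-P_jf\|^2\le\frac{J_j+o(1)}{48\,m_j^2}.
$$
By Lemma 1 and (a), it remains to show, for each $j$, that
$$
\int\xi\,(f-P_jf)^2=o(m_j^{-2}).\tag{6}
$$
Lemma 1 gives $\|f-Pf\|\to0$, and $\xi\le P((f-Pf)^2)/(Pf)^2$ on cells of positive mass. Every subsequence therefore has a further subsequence along which $\xi\to0$ a.e. on $\{f>0\}$. It suffices to prove (6) along it.

Let $s^3$ be the common cost on axis $j$, which we may assume positive. Set
$$
b(A)=s^{-3}\int_{\{x_j\in A\}}\xi\,(f-P_jf)^2\in[0,1].
$$
For a.e. $u$, the curve $f_j$ is differentiable at $u$, and the section $\xi_u$ of $\xi$ tends to zero a.e. on $\{f_j(u)>0\}$. For such $u$, (1) and dominated convergence give $\int\xi_u\dot f_j(u)^2\to0$.

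Consider a subsequence along which $\gamma(u)=s/|A(u)|$ is bounded away from zero. Then $A=A(u)\downarrow u$. Since $\xi$ does not depend on $x_j\in A$, (2) gives
$$
s^3b(A)\le\frac{|A|^3}{6}\int\xi_u\dot f_j(u)^2+o(|A|^3)=o(s^3).
$$
Hence the integrand in (3) tends to zero a.e. Bounded convergence, followed by $\delta\to0$, gives $s\sum_Ab(A)\to0$. The left side of (6) equals $s^3\sum_Ab(A)$, and $s=O(1/m_j)$ by Lemma 3. This proves (6).

**Necessity.** Suppose that (4) holds and some $v_j$ is not diffuse. As $n_{v_j}(s,\delta)$ is nondecreasing in $\delta$, there are $\kappa>0$ and sequences $s\to0$, $\delta\to0$ with $n_{v_j}(s,\delta)\ge\kappa/s$. Fix corresponding families of disjoint intervals, and call their members *exceptional*.

Put $m=\lfloor\kappa/(3s)\rfloor$. By (4) and Lemma 1, there are padded grids, with at most $m+\sqrt m\le2m$ intervals per axis, such that
$$
\|f-Pf\|^2\le\frac{\sum_iJ_i+o(1)}{48\,m^2}.
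$$
Let $\mathcal F$ consist of the intervals of $\rho_j$ longer than $s\sqrt\delta$. The other intervals have total length at most $2ms\sqrt\delta\to0$. Apply Lemma 2 with $G=(0,1)$ to $\mathcal F$ and to each $\rho_i$, $i\ne j$. Comparison with (5) yields
$$
\|r\|^2+\sum_{A\in\rho_j\setminus\mathcal F}T_j(A)=o(m^{-2}).\tag{7}
$$

There are at least $3m$ exceptional intervals, so at least $m$ of them contain no knot of $\rho_j$. Let $A'$ be one of these, with $A'\subset A\in\rho_j$. On the slab $\{x_j\in A\}$, the only terms of the decomposition (5) that depend on $x_j$ are $(x_j-z_A)\beta_{j,A}$ and $r$. Therefore
$$
s^3\le v_j(A')\le2\Big(\frac{|A'|}{|A|}\Big)^3T_j(A)+2\int_{\{x_j\in A'\}}r^2 .
$$
For fixed $A$, the sum of $(|A'|/|A|)^3$ over such $A'$ is at most one. If $A\in\mathcal F$, it is at most $\delta$, because each ratio is at most $\sqrt\delta$. Summing and using (7),
$$
ms^3\le2\delta\,\|f-Pf\|^2+o(m^{-2})=o(m^{-2}).
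$$
This contradicts $ms\to\kappa/3$. $\square$

Let $N(\epsilon)$ be the least number of cells of a grid-uniform copula $D$ with $\mathcal H(C,D)\le\epsilon$.

**Corollary 1.** *Suppose that (4) holds with finite $J_j$. Then*
$$
\lim_{\epsilon\to0}\epsilon^dN(\epsilon)=\Big(\frac d{96}\Big)^{d/2}\prod_jJ_j^{1/2}.
$$
*Suppose also that $J_j>0$, and that grid-uniform copulas $D_m$ with at most $m$ intervals per axis satisfy $m^2\mathcal H^2(C,D_m)\to\sum_iJ_i/96$. Then the number of their knots in $(0,x)$ on axis $j$, divided by $m$, converges to*
$$
G_j(x)=\int_0^xI_j^{1/3}\Big/\int_0^1I_j^{1/3}.
$$

*Proof.* For the upper bound on $N(\epsilon)$, take $m_j=\lceil\epsilon^{-1}\sqrt{d(J_j+\eta)/96}\,\rceil$ in (4), and then let $\eta\downarrow0$.

For the lower bound we may assume that all $J_j>0$. Then no $f_j$ is a step function. By compactness, $\sum_Av_j(A)$ is bounded away from zero over partitions with a bounded number of intervals. Lemma 1 therefore forces all $m_j\to\infty$ as $\epsilon\to0$. By (4) and the arithmetic–geometric mean inequality,
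$$
\epsilon^2\ge(1-o(1))\,\frac d{96}\Big(\prod_jJ_j\Big)^{1/d}N(\epsilon)^{-2/d}.
$$

For the last claim, let $p$ be a subsequential limit of the normalized count. Pad the grids. Apply Lemma 2 on $(0,x)$ and $(x,1)$ for axis $j$, and on $(0,1)$ for the other axes. Together with (5), this gives
$$
\frac{G_j(x)^3}{p^2}+\frac{(1-G_j(x))^3}{(1-p)^2}\le1,
$$
where $0/0=0$. By the equality case of Hölder's inequality, $p=G_j(x)$. $\square$

Diffuseness is not automatic. Take $1=x_0>x_1>\cdots\downarrow0$ with decreasing gaps. Let $a(u)$ equal $1$ on the left half and $-1$ on the right half of each interval $(x_{l+1},x_l)$. The bivariate copula density $1+a(u_1)\operatorname{sign}(u_2-\frac12)$ has $\dot f_1=\dot f_2=0$ a.e., so $J_1=J_2=0$. However, $v_1((x_{l+1},x_l))=(x_l-x_{l+1})/2$. Summing over uncut intervals gives $E_H(m,m)\ge x_m/4$, which can decay arbitrarily slowly.

### 2.4 The exact Kullback–Leibler error

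The following condition is easy to check. It implies diffuseness and gives the exact error in a stronger divergence.

**Definition 3.** The copula $C$ has *piecewise bounded variation* if, for each $j$, there are at most countably many disjoint intervals $Q_l$ of total length one such that
$$
\Lambda_j=\sum_l|Q_l|^{1/3}\big(1+V_l^{2/3}\big)<\infty .
$$
Here $V_l$ is the total variation on $Q_l$, in the $L^2$ norm, of a version of the curve $f_j$.

Let $\bar c_A=|A|^{-1}\int_Af_j^2$ and
$$
k_j(A)=\int_A\mathcal K(f_j(t)^2,\bar c_A)\,dt=\min_q\int_A\mathcal K(f_j(t)^2,q)\,dt,
$$
where $q$ ranges over densities on $[0,1]^{d-1}$. Then $k_j$ is superadditive and $k_j\ge v_j$. If countably many intervals $A_l$ partition $A$ up to a null set, then $|A|\bar c_A\ge|A_l|\bar c_{A_l}$, and hence
$$
k_j(A)\le\sum_lk_j(A_l)+\sum_l|A_l|\log\frac{|A|}{|A_l|}.\tag{8}
$$

**Lemma 4.** *Let $C$ have piecewise bounded variation. At a.e. $u$, the curve $f_j$ is differentiable and $\limsup_{A\downarrow u}k_j(A)/|A|^3\le I_j(u)/24$. Moreover, $k_j$ is a diffuse cost, and $\sum_Ak_j(A)^{1/3}\le2\Lambda_j$ for every finite family of disjoint intervals.*

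*Proof.* Let $Y\ge0$ be a random variable with mean $a>0$ and finite essential oscillation $\omega$. Write $\operatorname{Ent}(Y^2)=\mathbb E[Y^2\log(Y^2/\mathbb EY^2)]$. For every $b>0$, we have $\operatorname{Ent}(Y^2)\le\mathbb E\chi(Y)$, where $\chi(y)=y^2\log(y^2/b^2)-y^2+b^2$. Here $\chi(b)=\chi'(b)=0$ and $\chi''(y)=4+4\log(y/b)$. Taylor's formula with $b=\operatorname{ess\,sup}Y$ and with $b=a$ gives, respectively,
$$
\operatorname{Ent}(Y^2)\le2\omega^2,\qquad\operatorname{Ent}(Y^2)\le2(1+\omega/a)\operatorname{Var}Y.\tag{9}
$$
We apply these bounds to $Y_y=f_j(t)(y)$, with $t$ uniform on $A$. Note that $k_j(A)=|A|\int\operatorname{Ent}(Y_y^2)\,dy$.

Hilbert spaces have the Radon–Nikodym property (Diestel and Uhl, 1977). So on $Q_l$, the right-continuous version of $f_j$ satisfies $f_j(t)-f_j(t')=\int_{(t',t]}e\,d\mu$, where $\mu$ is a measure with $\mu(Q_l)\le V_l$ and $\|e(\cdot)\|=1$. For $A\subset Q_l$, put $\Omega_A=\int_A|e|\,d\mu\in L^2$, the absolute value being pointwise in $y$. Then $\|\Omega_A\|\le\mu(A)$, and $\Omega_A(y)$ bounds the essential oscillation of $Y_y$ for a.e. $y$. By (9),
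$$
k_j(A)\le2|A|\,\mu(A)^2\qquad(A\subset Q_l).\tag{10}
$$

Apply Lebesgue's differentiation theorem to the Bochner integrals against the absolutely continuous part of $\mu$. The singular part has derivative zero a.e. It follows that, at a.e. $u$, the curve $f_j$ is differentiable and $\Omega_A/|A|\to|\dot f_j(u)|$ in $L^2$ as $A\downarrow u$.

Fix such a $u$ and $\eta>0$, and let $S_A=\{\Omega_A>\eta\bar f_A\}$. Using the first bound in (9) on $S_A$ and the second elsewhere,
$$
k_j(A)\le2(1+\eta)v_j(A)+2|A|\int_{S_A}\Omega_A^2 .
$$
The measure of $S_A\cap\{f_j(u)>0\}$ tends to zero, since $\Omega_A\to0$ and $\bar f_A\to f_j(u)$. By (1), the last term is therefore $o(|A|^3)$. The claimed limit superior follows from (2) on letting $\eta\to0$.

Now let $A$ be any interval, and put $A_l=A\cap Q_l$. Since $\log x\le x^{2/3}$, the last sum in (8) is at most $|A|^{2/3}\sum_l|A_l|^{1/3}\le(\sum_l|A_l|^{1/3})^3$. With (10), this gives
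$$
k_j(A)^{1/3}\le\sum_l\big(2|A_l|\,\mu(A_l)^2\big)^{1/3}+\sum_l|A_l|^{1/3}.
$$
The second sum can be omitted if $A$ lies in a single $Q_l$.

Sum this over a finite disjoint family with union $W$. At most two members meet a given $Q_l$ without lying in it. Applying Hölder's inequality within each $Q_l$ to the first sum, we obtain
$$
\sum_Ak_j(A)^{1/3}\le2\sum_l|W\cap Q_l|^{1/3}\big(1+V_l^{2/3}\big)\le2\Lambda_j.\tag{11}
$$
By dominated convergence, the middle expression tends to zero uniformly as $|W|\to0$. Thus $k_j$ is finite and uniformly small on short intervals. Monotonicity and (8) then show that it is continuous, so it is a cost.

Finally, take $n$ disjoint intervals with $k_j(A)\ge s^3$ and $|A|\le\delta s$. By (11), $ns\le2\Lambda_j$, so their union has measure at most $2\Lambda_j\delta$. A second use of (11) shows that $ns\to0$ as $\delta\to0$, uniformly in $s$. $\square$

**Theorem 3.** *Let $C$ have piecewise bounded variation. Then the $J_j$ are finite, (4) holds, and*
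$$
E_K(\mathbf m)=\sum_j\frac{J_j+o(1)}{24\,m_j^2}.
$$
*Moreover, for every $\mathbf m$,*
$$
2E_H(\mathbf m)\le E_K(\mathbf m)\le8\sum_j\frac{\Lambda_j^3}{m_j^2}.
$$

*Proof.* As $v_j\le k_j$, the cost $v_j$ is diffuse. Fatou's lemma along equally spaced partitions, with (2) and (11), gives $\int(I_j/48)^{1/3}\le2\Lambda_j$. Theorem 2 now gives (4).

For a product measure, the entropy of a nonnegative function is at most the sum of its expected coordinatewise entropies (Boucheron et al., 2013, Chapter 4). Applied to $c$ on each cell, this gives
$$
\mathcal K(C,C_\rho)\le\sum_j\sum_{A\in\rho_j}k_j(A).
$$
Choose $\rho_j$ balanced for $k_j$, with common cost $s_j^3$. Then $m_js_j\le2\Lambda_j$ by Lemma 4, which proves the bound for every $\mathbf m$. Lemmas 3 and 4 give the asymptotic upper bound.

For the lower bound, take any sequence of grids and pad them. Every $\rho$-uniform $D$ satisfies
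$$
\mathcal K(C,D)\ge\mathcal K(C,C_\rho)=\sum_BC(B)\,\mathcal K\big(C(\cdot\mid B),\mathrm{Unif}(B)\big),
$$
where $B=A_1\times\dots\times A_d$ runs over cells of positive mass. Let $\zeta_j$ be the mean of $x_j-z_{A_j}$ under $C(\cdot\mid B)$. Under $\mathrm{Unif}(B)$ these variables are independent, and $\mathbb Ee^{\lambda(x_j-z_{A_j})}\le e^{\lambda^2|A_j|^2/24}$ because $\sinh(x)/x\le e^{x^2/6}$.

Use the inequality $\mathcal K(Q,Q')\ge\mathbb E_Qg-\log\mathbb E_{Q'}e^g$ with $g=\sum_j12\zeta_j(x_j-z_{A_j})/|A_j|^2$. It bounds the divergence on $B$ below by $6\sum_j\zeta_j^2/|A_j|^2$. Summing over cells gives $\mathcal K(C,D)\ge\sum_j\sum_{A\in\rho_j}\widetilde T_j(A)$, where, with $0/0=0$,
$$
\widetilde T_j(A)=6|A|^3\int\frac{(P_{-j}a_A)^2}{P_{-j}\bar c_A},\qquad a_A=|A|^{-3}\int_A(t-z_A)f_j(t)^2dt .
$$

At a point of differentiability, squaring the expansion in Definition 1 gives
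$$
\int_A\big\|f_j(t)^2-f_j(u)^2-2(t-u)f_j(u)\dot f_j(u)\big\|_{L^1}dt=o(|A|^2).
$$
Hence, for $A=A(u)$, we have $P_{-j}a_A\to f_j(u)\dot f_j(u)/6$ and $P_{-j}\bar c_A\to f_j(u)^2$ in $L^1$. Fatou's lemma and (1) give $\liminf\widetilde T_j(A)/|A|^3\ge\|\dot f_j(u)\|^2/6=I_j(u)/24$. Lemma 2 completes the proof. $\square$

## 3 Bayesian inference with an unknown grid

The optimal grid depends on $C$, but a prior on the grid can compete with it. Let $U_1,\dots,U_n$ be an i.i.d. sample from $C$, so that the marginals are treated as known.

Independently on each axis, choose the number of intervals to be $m\ge1$ with probability $2^{-m}$, and draw the knots independently and uniformly. Given $\rho$, draw the copula uniformly from the convex polytope of $\rho$-uniform copulas. This last step is the flat prior considered by Guillotte and Perron (2012) and Kuschinski and Jara (2021).

Let $\widehat C_n$ be the average of the posterior means based on the first $0,1,\dots,n-1$ observations. It is a copula. The next proof follows the information-theoretic argument for Bayes mixtures used by Yang and Barron (1999).

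**Theorem 4.** *For every absolutely continuous copula, every $n\ge1$ and every $\mathbf m$,*
$$
\mathbb E\,\mathcal K(C,\widehat C_n)\le E_K(\mathbf m)+\frac{1+\log(n+1)\prod_jm_j+\log(2en^2)\sum_jm_j}{n}.
$$
*Under piecewise bounded variation, the risk is $O\big((\log n/n)^{2/(d+2)}\big)$.*

*Proof.* Fix a grid $\rho$ with $\mathcal K(C,C_\rho)<\infty$. The last term of the bound increases with $\mathbf m$, so we may assume that $\rho_j$ has exactly $m_j$ intervals. Let $\mathcal R$ be the set of grids $\rho'$ of the same size whose ordered knots lie within $1/n$ of those of $\rho$. Its prior probability is at least $\prod_j(2n)^{-m_j}$.

For $\rho'\in\mathcal R$, let $\rho''$ be the common refinement of $\rho$ and $\rho'$. Then
$$
\mathcal K(C,C_{\rho'})=\mathcal K(C,C_{\rho''})+\mathcal K(C_{\rho''},C_{\rho'})\le\mathcal K(C,C_\rho)+\mathbb E\log\frac{\operatorname{vol}B'}{\operatorname{vol}B''},
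$$
where $B'$ and $B''$ are the cells of $\rho'$ and $\rho''$ containing $U\sim C$.

As the marginals are uniform, the last expectation is a sum over $j$ of conditional entropies: that of the index of the $j$th coordinate in $\rho_j$, given its index in $\rho_j'$. These indices differ with probability $p\le m_j/n$. By Fano's inequality, the $j$th term is at most $p\log(em_j/p)\le(m_j/n)\log(en)$.

Given $\rho'$, the copulas $(nC_{\rho'}+D)/(n+1)$, with $D$ any $\rho'$-uniform copula, form a scaled copy of the polytope. It has prior probability at least $(n+1)^{-\prod_jm_j}$. Each of its members has likelihood at least $e^{-1}$ times that of $C_{\rho'}$.

Let $M_n$ be the prior predictive law of the sample. Restrict the mixture defining $M_n$ to these copulas, and apply Jensen's inequality over $\mathcal R$. This gives
$$
\mathcal K(C^{\otimes n},M_n)\le n\mathcal K(C,C_\rho)+1+\log(n+1)\prod_jm_j+\log(2en^2)\sum_jm_j .
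$$
By convexity and the chain rule, $n\,\mathbb E\,\mathcal K(C,\widehat C_n)\le\mathcal K(C^{\otimes n},M_n)$. Take the infimum over $\rho$. The rate follows from Theorem 3 with $m_j=\lceil(n/\log n)^{1/(d+2)}\rceil$. $\square$

The price of not knowing the knots is proportional to $\sum_jm_j$, which is negligible beside the number of cells $\prod_jm_j$.

## 4 Illustrations

### 4.1 Standard copula families

For the Gaussian, Clayton and Student copulas, the density is smooth and positive in the open cube, and the classical conditional Fisher information is continuous. It therefore equals $I_j$ (van der Vaart, 1998, Lemma 7.6). By Minkowski's inequality, the variation of $f_j$ on an interval $Q$ is at most $\frac12\int_Q\sqrt{I_j}$.

**Gaussian copulas.** Let the correlation matrix $R$ be nonsingular, and let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Given $X_j=x$, the other coordinates form a Gaussian location family, with information $\omega_j=(R^{-1})_{jj}-1$ about $x$. Hence $I_j(u)=\omega_j/\varphi(\Phi^{-1}(u))^2$. Definition 3 holds with $Q_l=(\Phi(l),\Phi(l+1))$, $l\in\mathbb Z$, and $V_l\le\sqrt{\omega_j}/2$. Since $(\int\varphi^{1/3})^3=6\sqrt3\,\pi$,
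$$
\lim_m m^2E_H(m,\dots,m)=\frac{\sqrt3\,\pi}{16}\big(\operatorname{tr}R^{-1}-d\big).
$$
If $\omega_j>0$, the optimal knot distribution is $G_j(x)=\Phi(\Phi^{-1}(x)/\sqrt3)$, which does not depend on $R$.

**Clayton copulas.** Let the parameter be $\theta>0$. The variables $T_i=U_i^{-\theta}-1$ have joint density proportional to $(1+\sum_it_i)^{-d-1/\theta}$. Given $U_j=u$, the others form a scale family with scale $u^{-\theta}$. The score for the logarithm of the scale is $(d+1/\theta)B-(d-1)$, where $B\sim\mathrm{Beta}(d-1,1+1/\theta)$. Consequently,
$$
I_j(u)=\frac{b_\theta}{u^2},\qquad b_\theta=\frac{(d-1)\,\theta^2(1+\theta)}{1+(d+1)\theta}.
$$
Definition 3 holds with $Q_l=(2^{-l-1},2^{-l})$, $l\ge0$. We obtain $J_j=27b_\theta$ and $G_j(x)=x^{1/3}$.

The simulations of Kuschinski and Jara (2021) include a bivariate Clayton copula with $\theta=3$ and a Gaussian copula with correlation $1/2$. For these, $m^2E_H(m,m)$ tends to $81/40$ and $\sqrt3\,\pi/24$, respectively.

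**Student copulas.** Take $\nu$ degrees of freedom and a nonsingular correlation matrix. Given $X_j=x$, the other coordinates have the law of $xa+\sqrt{\nu+x^2}\,W$, with a fixed vector $a$ and a fixed Student vector $W$. The information about $x$ is thus $O(1/(1+x^2))$. The intervals $(-1,1)$ and $\pm(2^l,2^{l+1})$, $l\ge0$, have uniformly bounded variations and geometrically decreasing probabilities. Their images under the marginal distribution function satisfy Definition 3.

**Archimedean copulas.** Let $Z>0$ be a random variable and $\psi(t)=\mathbb Ee^{-tZ}$. Put $T_i=\mathcal E_i/Z$, where the $\mathcal E_i$ are standard exponentials, independent of each other and of $Z$. Let $C$ be the law of $(\psi(T_1),\dots,\psi(T_d))$, as in Marshall and Olkin (1988).

**Proposition 1.** *If $\mathbb E|\log Z|^{2+\eta}<\infty$ for some $\eta>0$, then $C$ has piecewise bounded variation.*

*Proof.* Given $T_j=t$, the law of $Z$ is its original law tilted by $ze^{-tz}$. This is an exponential family with information $\operatorname{Var}_tZ=-\frac{d}{dt}\mathbb E_tZ$. The other coordinates are obtained from $Z$ by a fixed Markov kernel, which contracts Hellinger distance.

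For $l\in\mathbb Z$, put $t=2^l$ and $Q_l=(\psi(2t),\psi(t))$. Then
$$
V_l\le\tfrac12\int_t^{2t}\sqrt{\operatorname{Var}_\tau Z}\,d\tau\le\tfrac12\sqrt{t\,\mathbb E_tZ},\qquad|Q_l|\le t\,\mathbb E[Ze^{-tZ}].
$$
Therefore
$$
|Q_l|V_l^2\le\tfrac14\mathbb E[(tZ)^2e^{-tZ}]\le2\,\mathbb E[e^{-tZ}(e^{tZ/2}-1)]=2|Q_{l-1}|.
$$
It suffices to show that $\sum_l|Q_l|^{1/3}<\infty$. Since $|Q_l|=\Pr(l<\log_2T_j<l+1)$, the moment assumption gives $\sum_l(1+|l|)^{2+\eta}|Q_l|<\infty$. Hölder's inequality finishes the proof. $\square$

This covers the Gumbel and Joe copulas, and the Frank and Ali–Mikhail–Haq copulas with positive dependence, in every dimension.

### 4.2 Comparison with equally spaced grids

Kuschinski and Jara (2021) use equally spaced grids by default. Let $E^{\rm eq}(m)$ be the least squared Hellinger error over grid-uniform copulas on the equally spaced grid with $m^d$ cells.

**Proposition 2.** *If some pair of coordinates has lower or upper tail dependence coefficient $\lambda>0$, then*
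$$
\liminf_m\ m\,E^{\rm eq}(m)\ge\lambda^2/32 .
$$

*Proof.* By relabeling and reflection, assume that $C\{x_1\le u,x_2\le u\}/u\to\lambda$ as $u\to0$. Let $S=\{x_1,x_2\le\lambda/(4m)\}$. Then $C(S)=(\lambda^2+o(1))/(4m)$. Any copula $D$ that is uniform on the cells of this grid has $D(S)\le(\lambda/4)^2/m$, because the slab $\{x_1\le1/m\}$ has mass $1/m$. Thus
$$
\mathcal H^2(C,D)\ge\tfrac12\big(\sqrt{C(S)}-\sqrt{D(S)}\big)^2\ge\frac{\lambda^2-o(1)}{32\,m}.\qquad\square
$$

Student, Clayton and nontrivial Gumbel copulas are tail dependent. For them, the equally spaced grid needs at least order $\epsilon^{-2d}$ cells to reach Hellinger distance $\epsilon$, while Corollary 1 gives $O(\epsilon^{-d})$.

## 5 Concluding remarks

The Hellinger density of grid-uniform copulas has an exact quantitative form. Balanced grids are nearly optimal for every absolutely continuous copula. Under the condition of Theorem 2, the conditional Fisher informations determine the error, the number of cells and the distribution of the knots. The lower bounds apply to all cellwise constant densities, so requiring uniform marginals costs nothing to first order. When all $J_j>0$, they also show that no placement of the knots improves on the order $\epsilon^{-d}$.

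For densities that jump across a curved surface, the curves $f_j$ need not be differentiable. Theorem 1 still applies, but we do not obtain an exact constant. Theorem 4 is an upper bound for known marginals, and it does not address posterior computation.

None of our results uses Theorem 2 of Kuschinski and Jara (2021), on connecting grid-uniform copulas by rectangle exchanges. That statement needs a restriction when $d\ge3$. On the equally spaced $2\times2\times2$ grid, put mass $1/2$ on each of two opposite cells. Every two-dimensional slice then has a single cell of positive mass, so no nontrivial exchange is available.
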